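# Learning Associative Markov Networks from a Few Labeled Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Associative Markov networks (AMNs) classify the nodes of a graph jointly. They can be trained by convex max-margin methods on any topology, provided that the training network is fully labeled. In many applications only a few scattered nodes carry labels, and the usual training criteria are then non-convex. We show that AMNs can nevertheless be learned in polynomial time. If some binary AMN labels the network with margin $\gamma$, then $R^2/(\gamma^2\varepsilon)$ random node labels suffice to learn node and clique weights with expected error $\varepsilon$, where $R$ bounds the features around a node. This is the number of labels that a linear classifier needs when there is no graph, and it holds for every network size, topology and feature dimension. Our algorithm uses the dual of the inference linear program (LP) to hand the features of each clique to its nodes. The guarantee extends to non-separable data, to kernels, to multi-class AMNs under the LP-relaxed margin, and to every finite family of potentials whose inference problem is not NP-hard. Easy inference alone does not explain the result. Under a standard lattice assumption, repulsive binary networks, and three-class AMNs under the unrelaxed margin, require $N^{1-1/r-o(1)}$ labels on $N$ nodes with cliques of size $r$, even when exact inference is easy. This exponent is tight.

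## 1. Introduction

Collective classification assigns labels to related objects, such as linked documents, interacting proteins or neighboring pixels. A Markov network for this task scores a joint labeling by combining features of single objects with features of the cliques that relate them. The weights of these features can be trained to maximize the margin of the true labeling over all others (Taskar et al., 2003). Taskar, Chatalbashev and Koller (2004) made this approach tractable on arbitrary topologies for *associative* networks, whose cliques reward agreement. Their quadratic program (QP) is exact for two classes and is a relaxation for more.

That QP takes the true label of every node as input. A common situation is quite different: there is one large network, a small random sample of its nodes is labeled, and the rest must be classified. In a bounded-degree graph on $N$ nodes, a sample of $o(\sqrt N)$ nodes is unlikely to contain both ends of any edge. The learner must then decide how strongly each kind of link favors agreement without ever seeing whether two linked nodes agree.

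The standard response treats the missing labels as latent variables (Yu & Joachims, 2009; Fernandes & Brefeld, 2011; Lou & Hamprecht, 2012). The resulting objectives are non-convex, and the algorithms can stop at local optima. Cabannes et al. (2020) prove consistency for a nonparametric method with partial labels, given many independent examples. Graph-cut methods work on a single network but take the edge weights as given (Blum & Chawla, 2001), or tune them across many problem instances (Balcan & Sharma, 2021). London et al. (2013) prove generalization from one network, which must be fully labeled and weakly dependent.

In this paper, we show that a constant number of random node labels is enough. For every weight vector $\mathbf u$ allowed in the fully supervised QP, our algorithm uses $m$ labels to reach expected error at most

$$\xi+R\|\mathbf u\|\sqrt{\xi/m}+R^2\|\mathbf u\|^2/m,$$

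where $\xi$ is the slack of $\mathbf u$ per node. The slack is also the error bound that the QP certifies after seeing all $N$ labels. We make no assumption about how the graph or the features were generated, and predictions may depend on arbitrarily distant nodes. We know of no earlier polynomial-time guarantee of this kind for learning the clique weights of a Markov network.

Our approach rests on one property of associative potentials. A dual solution of the inference LP divides the reward of each clique among its nodes. If we divide the clique's *feature vector* in the same proportions, we obtain a flat linear classifier. It reproduces the network's prediction at the current weights, and it bounds the network's score from above at all other associative weights. A perceptron step on one random node therefore makes progress in expectation.

Several ingredients are known. Dual reparameterization is classical (Werner, 2007), and Meshi et al. (2010) and Domke (2013) use it to decompose training when whole cliques are labeled. Our potential argument is that of the perceptron (Novikoff, 1962; Collins, 2002; Gentile, 2003). Updates along features computed from a model's own output appear in system identification (Ljung, 1977) and in implicit networks (Fung et al., 2022).

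We also show where the phenomenon ends. LP relaxation can reduce what a model is able to separate (Kulesza & Pereira, 2007), although relaxed training often works well (Finley & Joachims, 2008; Meshi et al., 2016). Our results give the relaxation a new role. With three classes, a positive relaxed margin permits efficient learning from a constant number of labels. A positive exact margin can require nearly $\sqrt N$ labels in a pairwise network, even if exact inference is available.

## 2. Associative Markov Networks

A network has nodes $1,\dots,N$, each taking one of $K$ labels, and a set $\mathcal C$ of cliques. Each node $i$ and clique $c$ has a known feature vector $\mathbf x_i^k$ or $\mathbf x_c^k$ for each label $k$. These vectors lie in $\mathbb R^d$, or in the feature space of a kernel. Separate weights for each label, or for nodes and cliques, are obtained by placing the features in separate blocks.

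We write a labeling $\mathbf y$ as indicators $y_i^k=I(y_i=k)$. The set $\mathcal Y'$ of *fractional labelings* consists of all $\mu\ge0$ with $\sum_k\mu_i^k=1$ for each $i$. Define

$$\Phi(\mu)=\sum_{i,k}\mu_i^k\,\mathbf x_i^k+\sum_{c,k}\Big(\min_{i\in c}\mu_i^k\Big)\mathbf x_c^k. \tag{1}$$

Under weights $\mathbf w$, the score of $\mathbf y$ is $\mathbf w\cdot\Phi(\mathbf y)$, and a MAP labeling is one of highest score. We call $\mathbf w$ *admissible* if $\mathbf w\cdot\mathbf x_c^k\ge0$ for all $c,k$. An AMN is a network with admissible weights. Maximizing $\mathbf w\cdot\Phi$ over $\mathcal Y'$ is then the LP relaxation of Taskar et al. (2004).

We fix a polyhedral cone $\mathcal W$ of admissible vectors. It can be the set of all admissible vectors. When clique features are non-negative, it can also be the set of vectors with non-negative clique weights. The scale of the features is measured by

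$$R=2\max_{i,k}\Big(\|\mathbf x_i^k\|+\sum_{c\ni i}\|\mathbf x_c^k\|\Big). \tag{2}$$

Changing the label of one node moves $\Phi$ by at most $R$.

**Margin and slack.** Let $\hat{\mathbf y}$ be the true labeling and let $\Delta(\hat{\mathbf y},\mu)=\sum_i(1-\mu_i^{\hat y_i})$. The *error* of a labeling $\mathbf y$ is $\Delta(\hat{\mathbf y},\mathbf y)/N$. The *relaxed slack* per node of a weight vector $\mathbf u$ is

$$\xi(\mathbf u)=\frac1N\max_{\mu\in\mathcal Y'}\Big[\Delta(\hat{\mathbf y},\mu)-\mathbf u\cdot\big(\Phi(\hat{\mathbf y})-\Phi(\mu)\big)\Big]. \tag{3}$$

The *exact slack* $\xi_{\rm ex}(\mathbf u)$ takes the same maximum over integral labelings. For $K=2$ and admissible $\mathbf u$ the two are equal, because the LP has an integral optimum for all node scores (Taskar et al., 2004, Theorem 3.1).

The fully supervised QP minimizes a weighted sum of $\|\mathbf u\|^2$ and $\xi(\mathbf u)$ over $\mathcal W$. Zero slack means that $\mathbf u/\|\mathbf u\|$ has margin at least $\gamma=1/\|\mathbf u\|$ per misclassified node. We write $D=R\|\mathbf u\|$, which is $R/\gamma$ in this case.

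## 3. Node Features from the Dual

Supervised algorithms move the weights along $\Phi(\hat{\mathbf y})-\Phi(\mu)$, where $\mu$ is a competing labeling. The clique part of $\Phi(\hat{\mathbf y})$ involves products of labels, so it cannot be estimated from one node. We replace it by an expression that is linear in the labels.

A *sharing* $\alpha$ specifies, for each clique $c$ and label $k$, a probability vector $(\alpha_{ci}^k)_{i\in c}$. It defines the node features

$$\psi_i^k=\mathbf x_i^k+\sum_{c\ni i}\alpha_{ci}^k\,\mathbf x_c^k. \tag{4}$$

A minimum is at most an average. Hence, for every sharing, every $\nu\in\mathcal Y'$ and *every* admissible $\mathbf u$,

$$\mathbf u\cdot\Phi(\nu)\le\sum_{i,k}\nu_i^k\,\mathbf u\cdot\psi_i^k. \tag{5}$$

The dual of the inference LP at the current weights $\mathbf w$ selects a sharing:

$$\min_\alpha\ \sum_i\max_k\ \mathbf w\cdot\psi_i^k. \tag{6}$$

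**Lemma 3.1** *Let $\mathbf w$ be admissible and let $\mu$ maximize $\mathbf w\cdot\Phi$ over $\mathcal Y'$. In polynomial time we can find vectors $\psi_i^k$ such that:*

*(a) $\mathbf w\cdot\psi_i^k\ge\mathbf w\cdot\psi_i^l$ for all $l$, whenever $\mu_i^k>0$;*

*(b) $\sum_{i,k}(\nu_i^k-\mu_i^k)\,\mathbf u\cdot\psi_i^k\ge\mathbf u\cdot(\Phi(\nu)-\Phi(\mu))$ for all admissible $\mathbf u$ and all $\nu\in\mathcal Y'$;*

*(c) $\|\psi_i^k-\psi_i^l\|\le R$ for all $i,k,l$.*

The proof is in Appendix A. Part (a) says that the network's prediction is the prediction of a flat classifier on the features $\psi$. The true labels need not be linearly separable in these features. However, part (b) with $\nu=\hat{\mathbf y}$ shows that a large-margin $\mathbf u$ separates them *on average over the misclassified nodes*. A random node samples exactly this average.

## 4. Estimation from Single Labels

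We first consider a sequence of networks. In each round an adversary, who may use the past, chooses a network and its true labeling. The learner sees the network and predicts all its labels. It then receives the true label of one uniformly random node.

**The algorithm.** Start from $\mathbf w=0$. In each round:

1. Replace $\mathbf w$ by its Euclidean projection onto the cone $\mathcal W$ of the current network.
2. Solve the inference LP to obtain $\mu$, and compute $\psi$ from Lemma 3.1. Predict $\mathbf y$, drawing each $y_i$ from $\mu_i$.
3. On receiving $(i,\hat y_i)$, set $\mathbf w\leftarrow\mathbf w+\psi_i^{\hat y_i}-\psi_i^{y_i}$.

There are no parameters to tune. For $K=2$ we can take $\mu$ integral, so that $\mathbf y$ is a MAP labeling.

**Theorem 4.1** *Let $\mathbf u$ belong to the cone of every round, and let $R$ bound Eq. (2) in every round. Put $D=R\|\mathbf u\|$, and let $L$ be the expected sum of the relaxed slacks of $\mathbf u$ over the rounds. The expected sum of the algorithm's errors is at most*

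$$L+D\sqrt L+D^2.$$

For a single network with $m$ labeled nodes, drawn independently and uniformly, we run $m$ rounds on that network. We return the weights and prediction of a uniformly chosen round.

**Theorem 4.2** *For every network, every true labeling and every $\mathbf u\in\mathcal W$, the returned labeling has expected error at most*

$$\xi(\mathbf u)+D\sqrt{\xi(\mathbf u)/m}+D^2/m.$$

*If $\xi(\mathbf u)=0$, inference is run at most $1+D^2$ times in expectation.*

*Conversely, for integers $1\le q\le m$, every learner has expected error at least $q/(8m)$ on some binary network without cliques that has $\xi(\mathbf u)=0$ and $D^2=q+1$.*

Both theorems are proved in Appendix A. In the separable case the rate $D^2/m$ is thus optimal up to a constant. The graph enters the bound only through $R$ and the margin.

**Recovering large-margin weights.** Replacing $\hat{\mathbf y}$ in Eq. (3) by a labeling of error $\varepsilon$ changes the slack of any $\mathbf w$ by at most $(1+R\|\mathbf w\|)\varepsilon$. Suppose that $\xi(\mathbf u)=0$. We can treat the returned labeling as the truth and minimize the slack over $\mathbf w\in\mathcal W$ with $\|\mathbf w\|\le\|\mathbf u\|$. The true slack of the minimizer is at most $2(1+D)D^2/m$ in expectation. So the separable max-margin problem itself can be solved to any fixed slack per node from a number of labels independent of $N$.

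**Kernels.** Let $\mathcal W$ be the cone of all admissible vectors. The projection of $\mathbf w$ is the shortest vector of the form $\mathbf w+\sum_{c,k}\beta_c^k\mathbf x_c^k$ with $\beta\ge0$. Finding it is a convex QP in inner products, and every iterate is a combination of feature vectors. Kernels can therefore be used on cliques as well as on nodes.

## 5. General Potentials

The method applies to potentials of any known shape whose non-negative strength is to be learned. Give each clique a table $f_c(\mathbf y_c)\in[0,1]$ and a feature vector $\mathbf x_c$. Several cliques may have the same nodes. Let $F_c(\mu)$ be the largest expectation of $f_c$ over distributions on $\mathbf y_c$ with node marginals $\mu_i$. Replace Eqs. (1) and (2) by

$$\Phi(\mu)=\sum_{i,k}\mu_i^k\mathbf x_i^k+\sum_cF_c(\mu)\,\mathbf x_c,\qquad R=\max_i\Big(2\max_k\|\mathbf x_i^k\|+\sum_{c\ni i}\|\mathbf x_c\|\Big).$$

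Now $\mathbf w$ is admissible if $\mathbf w\cdot\mathbf x_c\ge0$ for all $c$. Maximizing $\mathbf w\cdot\Phi$ over $\mathcal Y'$ is known as the *basic LP relaxation*.

**Theorem 5.1** *Lemma 3.1 and the upper bounds of Theorems 4.1 and 4.2 hold for these networks. Moreover, let the tables come from a fixed finite family $\Gamma$ of rational tables, with arbitrary node scores. Then either MAP inference for $\Gamma$ is NP-hard, or the bounds hold with the exact slack on every topology.*

The proof, in Appendix B, uses the classification of Thapper and Živný (2016). Thus, unless P = NP, every such family that permits efficient inference on all graphs also permits efficient learning from a constant number of labels. The first part of the theorem also covers repulsive potentials such as $1-I(y_i=y_j=k)$, under the relaxed slack.

## 6. Hardness Results

It is natural to ask whether the exact slack would do whenever inference happens to be easy. We show that it would not, assuming the hardness of *continuous learning with errors* (CLWE).

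Say that a Gaussian has *width* $\beta$ if its density is proportional to $\exp(-\pi\|\cdot\|^2/\beta^2)$. Fix a uniformly random unit vector $\mathbf s\in\mathbb R^n$. A CLWE sample is $(\mathbf a,\ 2\sqrt n\,\mathbf a\cdot\mathbf s+e \bmod 1)$, where $\mathbf a\in\mathbb R^n$ has width 1 and $e$ has width $\beta$. A *null* sample has an independent uniform second entry.

The assumption is that, for every inverse-polynomial $\beta$, no polynomial-time algorithm distinguishes the two kinds of sample sequences with constant advantage. Bruna et al. (2021) show that such an algorithm would give a polynomial-time quantum algorithm for approximating the worst-case lattice problems GapSVP and SIVP within polynomial factors. Lattice assumptions have been used against other learning problems by Klivans and Sherstov (2009) and Song et al. (2021).

We return to the networks of Eq. (1), with features in $\mathbb R^d$. The learner is given a bound $D\ge R\|\mathbf u\|$.

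**Theorem 6.1** *Assume that CLWE is hard, and fix $r\ge2$, $\delta>0$ and $C$. Consider either of the following classes of networks, with cliques of size at most $r$ and weights $\mathbf u$ satisfying $\xi_{\rm ex}(\mathbf u)=0$:*

*(i) repulsive binary networks, in which $K=2$ and all $\mathbf u\cdot\mathbf x_c^k\le0$;*

*(ii) AMNs with $K=3$.*

*No polynomial-time algorithm achieves, for every given $\varepsilon$, expected error $\varepsilon$ on the class from $(dD/\varepsilon)^C N^{1-1/r-\delta}$ random labels. This holds even if $\mathbf u$ lies in a known convex cone on which projection and exact MAP inference take polynomial time.*

The proof, in Appendix C, splits a hidden integer into $r$ residues. Together they determine the MAP labeling of a component, but any $r-1$ of them look random. The exponent $1-1/r$ is the point at which fully labeled cliques begin to appear, and it is the right one.

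**Theorem 6.2** *Consider a network with cliques of size at most $r$ and clique scores of any sign. Let $\mathbf u$ lie in a known closed convex cone on which projection and exact MAP inference take polynomial time. Then expected error $\xi_{\rm ex}(\mathbf u)+\varepsilon$ can be achieved from an expected $\lceil2D^2/\varepsilon^2\rceil N^{1-1/r}$ randomly placed labels, in time polynomial in the input size, $D$ and $1/\varepsilon$.*

Finally, a flat linear classifier can be learned efficiently from $O(d)$ labels, whatever its margin. For binary AMNs, efficient learners need a number of labels polynomial in the inverse margin.

**Theorem 6.3** *Consider binary AMNs with $\xi(\mathbf u)=0$. With unlimited time, $O(d\log(2+D))$ random labels suffice for expected error $1/4$. If CLWE is hard, no polynomial-time algorithm achieves this error from $d^CD^{1-\delta}$ labels, for any fixed $C$ and $\delta>0$.*

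## 7. Conclusion

We have shown that associative Markov networks can be learned efficiently from isolated node labels, at the optimal rate for separable data. The guarantee is stated in terms of the slack of the fully supervised max-margin program. The dual of the inference LP, which makes that program compact, also removes its need for labeled cliques. When only the unrelaxed margin is positive, the number of labels needed for efficient learning can grow from a constant to $N^{1-1/r-o(1)}$.

Some questions remain. On non-separable data we compete with the best slack, which can exceed the best error. In low dimension, our bounds for efficient learners leave a gap between $D$ and $D^2$. Our analysis also uses the uniform placement of the labels, and it would be useful to know which sampling biases can be tolerated. We have not evaluated the algorithm experimentally.

## A. Associative Networks

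**Proof (For Lemma 3.1)** Call a sharing *tight at* $\nu$ if each $\alpha_c^k$ is supported on the nodes of $c$ that minimize $\nu_i^k$. In that case $\sum_{i,k}\nu_i^k\psi_i^k=\Phi(\nu)$ as vectors. Together with Eq. (5), this gives

$$\mathbf w\cdot\Phi(\nu)=\min_\alpha\sum_{i,k}\nu_i^k\,\mathbf w\cdot\psi_i^k.$$

The sum is affine in each of $\nu$ and $\alpha$, and both range over products of simplices. By the minimax theorem, the LP in Eq. (6) has value $\mathbf w\cdot\Phi(\mu)$. For an optimal $\alpha$,

$$\mathbf w\cdot\Phi(\mu)\le\sum_{i,k}\mu_i^k\,\mathbf w\cdot\psi_i^k\le\sum_i\max_k\mathbf w\cdot\psi_i^k=\mathbf w\cdot\Phi(\mu), \tag{7}$$

so both inequalities are equalities. The second equality gives (a).

The first equality shows that $\alpha_c^k$ is supported on minimizers of $\mu_i^k$ whenever $\mathbf w\cdot\mathbf x_c^k>0$. When $\mathbf w\cdot\mathbf x_c^k=0$, we move $\alpha_c^k$ onto a minimizer. This changes no value $\mathbf w\cdot\psi_i^k$, so (a) still holds. The sharing is now tight at $\mu$. Subtracting $\mathbf u\cdot\Phi(\mu)=\sum_{i,k}\mu_i^k\,\mathbf u\cdot\psi_i^k$ from Eq. (5) gives (b). Finally, $\|\psi_i^k\|\le R/2$ gives (c). ∎

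**Lemma A.1** *Let $\mathbf w_1=0$, and let $\mathbf w_{t+1}$ be the projection of $\mathbf w_t+\mathbf v_t$ onto a closed convex cone containing $\mathbf u$. If $\mathbb E[\mathbf w_t\cdot\mathbf v_t]\le0$ for $t=1,\dots,T$, then*

$$\sum_t\mathbb E[\mathbf u\cdot\mathbf v_t]\le\|\mathbf u\|\Big(\sum_t\mathbb E\|\mathbf v_t\|^2\Big)^{1/2}.$$

**Proof** For $\lambda>0$, each cone contains $\lambda\mathbf u$, so projection does not increase the distance to it. Hence

$$\|\mathbf w_{t+1}-\lambda\mathbf u\|^2\le\|\mathbf w_t-\lambda\mathbf u\|^2+2\mathbf w_t\cdot\mathbf v_t-2\lambda\,\mathbf u\cdot\mathbf v_t+\|\mathbf v_t\|^2.$$

Summing and taking expectations gives $2\lambda\sum_t\mathbb E[\mathbf u\cdot\mathbf v_t]\le\lambda^2\|\mathbf u\|^2+\sum_t\mathbb E\|\mathbf v_t\|^2$. Divide by $2\lambda$ and take the infimum over $\lambda$. ∎

**Proof (For Theorem 4.1)** Let $\mathbf w_t$ be the projected weights in round $t$, and let $\mathbf v_t=\psi_i^{\hat y_i}-\psi_i^{y_i}$. Condition on the past and on the current network and true labeling. Put $\varepsilon_t=\Delta(\hat{\mathbf y},\mu)/N$. This is both the expected error of the round and the probability that $y_i\ne\hat y_i$.

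Since $y_i$ is in the support of $\mu_i$, Lemma 3.1(a) gives $\mathbf w_t\cdot\mathbf v_t\le0$. Since $\mathbf v_t=0$ when $y_i=\hat y_i$, part (c) gives $\mathbb E\|\mathbf v_t\|^2\le R^2\varepsilon_t$. By part (b) and Eq. (3),

$$\mathbb E[\mathbf u\cdot\mathbf v_t]=\frac1N\sum_{i,k}(\hat y_i^k-\mu_i^k)\,\mathbf u\cdot\psi_i^k\ge\frac1N\,\mathbf u\cdot\big(\Phi(\hat{\mathbf y})-\Phi(\mu)\big)\ge\varepsilon_t-\xi_t(\mathbf u).$$

Let $M=\mathbb E\sum_t\varepsilon_t$. Lemma A.1 yields $M-L\le D\sqrt M$. Solving this quadratic inequality gives $\sqrt M\le D+\sqrt L$. Substituting back gives $M\le L+D\sqrt L+D^2$. ∎

To control the length of the numbers over $T$ rounds, we can round each nonzero update to within $\eta\le R$ in norm. This adds $O(T^2R\eta)$ under the square root in Lemma A.1 and $T\eta\|\mathbf u\|$ outside it. Both terms are negligible with polynomially many bits.

**Proof (For Theorem 4.2)** Apply Theorem 4.1 with $L=m\xi(\mathbf u)$ and divide by $m$. The weights change only after a mistake on the sampled node, so $\mu$ and $\psi$ can be reused until then. The expected number of such mistakes is $M$, which is at most $D^2$ when $L=0$.

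For the converse, take $N=2m$ nodes and orthonormal vectors $\mathbf e_0,\dots,\mathbf e_q$. For $i\le q$, let $\mathbf x_i^1=-\mathbf x_i^2=\mathbf e_i$ and choose $\hat y_i$ uniformly at random. For $i>q$, let $\mathbf x_i^1=-\mathbf x_i^2=\mathbf e_0$ and $\hat y_i=1$. With the appropriate signs, $\mathbf u=\frac12(\mathbf e_0\pm\mathbf e_1\pm\dots\pm\mathbf e_q)$ has zero slack. Here $R=2$, so $D^2=q+1$.

Each of the first $q$ nodes is unsampled with probability at least $1/2$, and is then misclassified with probability $1/2$. The expected error is at least $q/(4N)$. ∎

## B. General Networks

**Proof (For Theorem 5.1)** The upper bounds use only Lemma 3.1 and Eq. (3), so we first reprove the lemma.

Call $g_c=(g_{ci}^k)$ *feasible* if $\sum_{i\in c}g_{ci}^{y_i}\ge f_c(\mathbf y_c)$ for all $\mathbf y_c$. By LP duality,

$$F_c(\nu)=\min_{g_c\text{ feasible}}\ \sum_{i\in c}\sum_k g_{ci}^k\nu_i^k. \tag{8}$$

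Put $\psi_i^k=\mathbf x_i^k+\sum_{c\ni i}g_{ci}^k\mathbf x_c$. Then Eq. (5) holds for all feasible $g$. The dual of the basic LP is Eq. (6), with the minimum taken over feasible $g$. For an optimal $g$, Eq. (7) holds as before. Thus $g_c$ attains the minimum in Eq. (8) at $\nu=\mu$ whenever $\mathbf w\cdot\mathbf x_c>0$. For the other cliques, replace $g_c$ by a minimizer. This does not change the dual objective.

Next, for each $c$, visit its nodes in turn and set

$$g_{ci}^k\leftarrow\max_{\mathbf y_c:\,y_i=k}\Big[f_c(\mathbf y_c)-\sum_{j\in c,\,j\ne i}g_{cj}^{y_j}\Big]\quad\text{for all }k.$$

This preserves feasibility and increases no entry. So $g$ remains dual optimal, and each $g_c$ remains a minimizer at $\mu$. Parts (a) and (b) follow as in Appendix A. Since $f_c$ takes values in $[0,1]$, we now have $|g_{ci}^k-g_{ci}^l|\le1$, which gives (c).

For the second claim we use the main theorem of Thapper and Živný (2016). For any finite family of rational-valued functions on a finite domain, either the basic LP gives the exact optimum of every non-negatively weighted sum of these functions, or optimizing such sums is NP-hard. Apply this to $\Gamma$ together with the indicators $I(y_i=k)$, which generate all node scores up to additive constants.

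In the first case, exactness extends from rational to real weights by continuity. The term $\Delta$ in Eq. (3) changes only node scores. Therefore $\xi(\mathbf u)=\xi_{\rm ex}(\mathbf u)$ for all admissible $\mathbf u$. ∎

**Proof (For Theorem 6.2)** Treat nodes as cliques of size one, and start from $\mathbf w_1=0$. In round $t$, let $\mathbf y$ be a MAP labeling for $\mathbf w_t$. Let $\mathbf z_c$ be the contribution of $c$ to $\Phi(\hat{\mathbf y})-\Phi(\mathbf y)$. By Eq. (2), $\sum_{c\ni i}\|\mathbf z_c\|\le R$ for each $i$.

Obtain the labels of a set $A$ that contains each node independently with probability $\rho=N^{-1/r}$. Add

$$\mathbf v_t=\frac1N\sum_{c\subseteq A}\rho^{-|c|}\,\mathbf z_c$$

to the weights and project onto the cone. Given the past, $\mathbb E\mathbf v_t=(\Phi(\hat{\mathbf y})-\Phi(\mathbf y))/N$. Hence $\mathbb E[\mathbf w_t\cdot\mathbf v_t]\le0$, and $\mathbb E[\mathbf u\cdot\mathbf v_t]$ is at least the error of $\mathbf y$ minus $\xi_{\rm ex}(\mathbf u)$.

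The random coefficients of $\mathbf z_c$ and $\mathbf z_{c'}$ in the sum have covariance $\rho^{-|c\cap c'|}-1$. This is zero for disjoint cliques and at most $N$ otherwise. So

$$\mathbb E\|\mathbf v_t\|^2\le\|\mathbb E\mathbf v_t\|^2+\frac1N\sum_i\Big(\sum_{c\ni i}\|\mathbf z_c\|\Big)^2\le2R^2.$$

By Lemma A.1, a random one of the first $T$ predictions has expected error at most $\xi_{\rm ex}(\mathbf u)+D\sqrt{2/T}$. Take $T=\lceil2D^2/\varepsilon^2\rceil$. ∎

## C. Lower Bounds

Both constructions attach a hidden integer to each component of the network. Fix a positive integer $Q_0$. Draw $\mathbf a\in\mathbb R^n$ of width 1 and $e$ of width $1/n$, and set

$$Z=2\sqrt n\,Q_0\,\mathbf a\cdot\mathbf s+e,\qquad j=\lfloor Z\rfloor,\qquad \tau=Z-j,\qquad \zeta=2\sqrt n\,Q_0\,\mathbf a\cdot\mathbf s-\tau.$$

The pair $(\mathbf a,\tau)$ is public. Any known affine function of $\zeta$ is the inner product of $(\mathbf s,1)$ with a public vector. We can therefore specify features in dimension $d=n+1$ by giving scores that are affine in $\zeta$.

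Call the draw *good* if $\|\mathbf a\|\le\sqrt n$, $|\mathbf a\cdot\mathbf s|\le n^{1/4}$ and $|e|\le1/4$. By Gaussian tail bounds, this fails with probability $e^{-\Omega(\sqrt n)}$. Since $\zeta=j-e$, a good draw satisfies, for large $n$,

$$|\zeta-j|\le1/4,\qquad |j|\le3Q_0n^{3/4}. \tag{9}$$

We treat samples as real numbers. All score gaps below are at least $1/2$, so rounding to polynomially many bits affects only constants.

**Lemma C.1** *Let $Q\ge Q_0$ be a polynomially bounded integer with $(Q/Q_0)^n=O(1)$. From an expected $O(1)$ CLWE samples with $\beta\le1/(nQ)$, we can generate $(\mathbf a,\tau,j\bmod Q)$. On null samples, the same procedure outputs a uniform residue independent of $(\mathbf a,\tau)$.*

**Proof** Let $\lambda=Q/Q_0$. Accept a sample $(\mathbf a',z)$ with probability $\exp(-\pi(\lambda^2-1)\|\mathbf a'\|^2)$. The acceptance rate is $\lambda^{-n}$, and after acceptance $\mathbf a=\lambda\mathbf a'$ has width 1.

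Modulo $Q$, the number $Qz$ equals $2\sqrt n\,Q_0\,\mathbf a\cdot\mathbf s$ plus noise of width $Q\beta$. Add independent Gaussian noise to raise this width to $1/n$. The result is $Z\bmod Q$, whose integer and fractional parts are $j\bmod Q$ and $\tau$. On null samples, the result is uniform on $[0,Q)$ and independent of $\mathbf a$. ∎

**Proof (For Theorem 6.1)** For $h=1,\dots,r$, let $p_h=1+r!\,(n+h)$. A prime dividing both $p_h$ and $p_{h'}$, with $h\ne h'$, would divide $r!\,(h-h')$ and hence $r!$. This is impossible, so the $p_h$ are pairwise coprime.

Put $P=\prod_hp_h$, $Q_h=P/p_h$ and $Q_0=Q_r$. Then $1\le Q_h/Q_0\le1+r/n$, so Lemma C.1 applies to each $Q_h$. The number $P$ is odd. Let $J$ be the set of the $P$ integers of absolute value below $P/2$. By Eq. (9), a good draw has $j\in J$ for large $n$.

*The repulsive component.* There are $r$ groups of nodes. Group $h$ has one node for each residue $b$ modulo $p_h$, and $I_{h,b}$ indicates that this node has label 1. Let

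$$H=2nQ_0+1,\qquad \Lambda=(P+H)^2+1,\qquad \theta_l=l^2-2l\zeta+H^2\quad(l\in J).$$

The score is

$$\Lambda\sum_h\Big[\sum_bI_{h,b}-2\sum_{b<b'}I_{h,b}I_{h,b'}\Big]-\sum_{l\in J}\theta_l\prod_hI_{h,\,l\bmod p_h}. \tag{10}$$

On a good draw $|\zeta|\le H$. Hence $\theta_l=(l-\zeta)^2+H^2-\zeta^2$ lies in $[0,\Lambda-1]$, and all cliques are repulsive.

If $q$ nodes of a group have label 1, its bracket equals $1-(q-1)^2$. So the score is at most $(r-1)\Lambda$ unless every group has exactly one such node. By the Chinese remainder theorem, the remaining labelings correspond to the integers $l\in J$. They have scores $r\Lambda-\theta_l\ge(r-1)\Lambda+1$. By Eq. (9), the best is $l=j$, by a gap of at least $9/16-1/16=1/2$.

We define the true labels of group $h$ by giving label 1 only to the node $j\bmod p_h$. On a good draw this is the MAP labeling.

*The associative component.* Give each node $i$ two companions $i',i''$ in its group, and allow three labels. Subtract $\Lambda'$ times

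$$I(y_i{=}3)+I(y_{i'}{=}1)+I(y_{i''}{=}2)+\big(I(y_i{=}2)-I(y_{i'}{=}2)\big)^2+\big(I(y_{i'}{=}3)-I(y_{i''}{=}3)\big)^2$$

from the score. Expanding the squares gives node scores and associative edges. This penalty vanishes exactly when $(y_i,y_{i'},y_{i''})$ is $(1,3,3)$ or $(2,2,1)$. In both cases $\bar I_i=I(y_{i''}=1)$ equals $1-I_i$, where $I_i=I(y_i=1)$.

Rewrite each repulsive term of Eq. (10) using the telescoping identity

$$-I_1\cdots I_q=-I_1+\sum_{h=2}^qI_1\cdots I_{h-1}\bar I_h.$$

All cliques are now associative and have size at most $r$. Choose $\Lambda'=n^{O(1)}$ to exceed by at least one a bound on the range of the unpenalized score, valid for all $|\zeta|\le H$. The MAP labeling and its gap are preserved. The true labels in group $h$ still depend only on $j\bmod p_h$, and they determine it.

*The network.* In either class, let $V=O(n)$ be the size of a component. Take $B$ components with independent draws and the same $\mathbf s$. If all draws are good, $\mathbf u=2V(\mathbf s,1)$ has zero exact slack, because a mislabeled component loses at least $V$ in score. Also $D\le n^{O(1)}$, independently of $B$.

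The bound $|\zeta|\le H$ remains valid when $\mathbf s$ is replaced by any vector of norm at most one. So on the cone $\{(\mathbf s',b):\|\mathbf s'\|\le b\}$, exact MAP inference only requires comparing $P$ labelings per component. Projection onto this cone has a closed form.

*The reduction.* Suppose that the learner in the statement exists. We may assume $\delta<1-1/r$. With $\varepsilon=1/(10V)$, it uses $m\le n^{O(1)}B^{1-1/r-\delta}$ labels, where the exponent of $n$ does not depend on $B$. Take $B$ to be a large enough power of $n$ that $m^r/B^{r-1}=o(1)$.

Draw the $m$ nodes to be labeled and a uniformly random test component. Reject if the test component contains a sampled node, or if some component contains sampled nodes in all $r$ groups. This happens with probability at most $m/B+m^r/B^{r-1}=o(1)$.

Otherwise, choose in each component a group $h$ with no sampled node, taking $h=r$ in the test component. Lemma C.1 with $Q=Q_h$ supplies the features of the component and the true labels of all its other groups. Run the learner for its allotted time. Accept if its output agrees with the supplied labels on group 1 of the test component.

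On CLWE samples, this reproduces the learning experiment exactly, apart from the early rejection. All draws are good with probability $1-o(1)$. Given this, the test component contains at most $\varepsilon V=1/10$ errors in expectation. We therefore accept with probability at least $9/10-o(1)$.

On null samples, the residue of the test component is uniform and independent of the learner's input. We accept with probability at most $1/p_1=o(1)$. This contradicts the hardness of CLWE. ∎

**Proof (For Theorem 6.3)** The admissible vectors of norm at most $D/R$ contain a $1/(2R)$-net of size at most $(1+4D)^d$. Let $\mathbf w$ be a net point within $1/(2R)$ of $\mathbf u$, and let $\mathbf y$ be a MAP labeling for $\mathbf w$. Then

$$\Delta(\hat{\mathbf y},\mathbf y)\le\mathbf u\cdot\big(\Phi(\hat{\mathbf y})-\Phi(\mathbf y)\big)\le(\mathbf u-\mathbf w)\cdot\big(\Phi(\hat{\mathbf y})-\Phi(\mathbf y)\big)\le\tfrac12\Delta(\hat{\mathbf y},\mathbf y),$$

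so $\mathbf y=\hat{\mathbf y}$. List one MAP labeling per net point, and return any that agrees with the sample. Its error exceeds $1/8$ with probability at most $(1+4D)^de^{-m/8}$. This proves the first claim.

For the second claim, take $Q_0=Q=2$. A component has a center, $4n$ leaves indexed by $l=-2n,\dots,2n-1$, and a path of $\ell$ further nodes attached to the center. Every edge gives reward 1 for agreement. Label 2 has node score zero everywhere. Label 1 has score $-1$ at the center, zero on the path, and $8(-1)^l(\zeta-l-\frac12)$ at leaf $l$.

On a good draw, $|j|<2n$ for large $n$, and every leaf score has absolute value at least 2. Each leaf therefore follows the sign of its own score, and deviating loses at least 1. With the leaves and the path labeled optimally, the advantage of label 1 over label 2 at the center is

$$-1+\sum_{l<j}(-1)^l-\sum_{l\ge j}(-1)^l=-1+2\,I(j\text{ is odd}).$$

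So the MAP labeling is unique, with a gap of at least 1, and the center and path are labeled by the parity of $j$. We take it as the true labeling. With $V=\ell+4n+1$, the vector $\mathbf u=V(\mathbf s,1)$ has zero slack on any union of good components, and $D\le n^{O(1)}V$.

A learner as in the statement uses $m\le n^{O(1)}V^{1-\delta}$ labels, where we may assume $\delta<1$. Take $\ell$ to be a large enough power of $n$ that $n(m+1)/V=o(1)$, and use $V$ components. Draw the $m$ sampled nodes and one uniformly random test node. With probability $1-o(1)$, none of them is a leaf and the component of the test node contains no sampled node. Reject otherwise.

Lemma C.1 supplies all features and parities, so we can run the learner for its allotted time. Accept if its prediction at the test node matches the supplied parity. On CLWE samples we accept with probability at least $3/4-o(1)$. On null samples we accept with probability at most $1/2$. This again contradicts the hardness of CLWE. ∎
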